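\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\eps}{\epsilon}
\newcommand{\rt}{\tilde r}
\newcommand{\pmax}{p^{\max}}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}

\title{A short proof of a corrected theorem on\\ event-triggered control under channel blackouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Tallapragada, Franceschetti and Cort\'es on event-triggered stabilization of a linear plant over a known, time-slotted channel with blackouts. Each of its three conclusions can fail as stated in the arXiv text. We give a short, self-contained proof of a corrected version, with the same rate condition and convergence rate. The corrected rule tests each packet at every delay it may suffer, and it requires the packet bound and the capacity estimate to be compatible. A compatible pair with no loss of capacity exists if the original allocation gives a bit to the first slot of each blackout-free period. Zeno behavior never occurs. The inter-transmission times have a uniform positive lower bound if the channel rate is bounded, and so do the inter-update times if the decoder also holds each packet briefly.
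\end{abstract}

\section{Introduction}

A sensor that knows its channel is about to black out must send enough bits beforehand to carry the plant through the outage. Tallapragada, Franceschetti and Cort\'es~\cite{TFC} designed an event-triggered rule for this purpose. Their main result, Theorem~5.6, asserts that (i) the required packets fit the channel, (ii) transmissions and updates are uniformly separated, and (iii) the state converges at a prescribed exponential rate. We seek a simple proof. The literal statement is false, so what we prove is a corrected one.

\emph{Literature review:} The only proof we know is the one in~\cite{TFC}. It studies two state-dependent hitting times in five lemmas, three of them imported from~\cite{TC}. It then proves a theorem for channels without blackouts, and extends it using three more lemmas and an analysis of data capacity. Our statement numbers and counterexamples refer to the arXiv text of~\cite{TFC}; we have not compared it with the 2019 journal version. The model, the trigger functions and the constants below come from~\cite{TFC,TC}. So do the estimates of Section~\ref{sec:trig}, the bit count~\eqref{eq:L3} and the passage through a blackout, all of which we prove directly. Treating the performance specification as a barrier is the viewpoint of~\cite{OC}. Keeping a feasible schedule in reserve is familiar from rollout event-triggered control~\cite{WDA}, and checking a trigger only at scheduled instants from~\cite{HDT}. Holding a packet is a form of the standard time regularization discussed in~\cite{OC}.

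\emph{Statement of contributions:} We prove the corrected theorem from two short estimates and one induction, which shows that every packet and every forced silence ends in a fixed compact subset of the plane. The argument needs no state-dependent hitting times, no optimality property of the bit allocation, and no preliminary theorem without blackouts. There are three corrections.
\begin{itemize}
\item[(C1)] The channel-trigger bound is tested over the whole range of delays, instead of at its endpoint, and for the packet actually sent. The initial condition is read in the same way.
\item[(C2)] The packet bound and the capacity estimate must form a \emph{budget}. In essence, they must satisfy two inequalities that the proof in~\cite{TFC} claims for them. The original pair qualifies when each slot is allotted exactly the bits that fit inside it, and at least one. Otherwise we construct a replacement with at least the same capacity, provided the first slot of each blackout-free period is allotted a bit.
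\item[(C3)] Uniform separation of transmissions requires a bounded channel rate. For updates, the decoder must also hold each packet for a fixed, arbitrarily short time.
\end{itemize}
Section~\ref{sec:ex} gives a counterexample motivating each correction.

\emph{Notation:} We write $\lambda_m,\lambda_M$ for the extreme eigenvalues of a symmetric matrix, $[y]_+=\max\{0,y\}$, and $f(t^+)$ for a right limit. A step function has finitely many pieces on each bounded interval.

\section{Problem statement}

We recall the setting of~\cite{TFC}.

\subsection{System description}

The plant is $\dot x=Ax+Bu$ with $x\in\mathbb R^n$. The input is $u=K\hat x$, where $\hat x$ is the decoder's estimate and $\bar A=A+BK$ is Hurwitz. The $k$th packet has \emph{size} $p_k$, meaning $np_k$ bits. It is sent at $t_k$, received at $r_k$, and used to update $\hat x$ at $\rt_k$, where $t_k\le r_k\le\rt_k\le t_{k+1}$. It is \emph{pending} from its transmission until its update. We set $\rt_0=t_0$ and $p_0=0$.

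\subsection{Communication channel}

Breakpoints $t_0=\theta_0<\theta_1<\cdots\to\infty$ divide time into slots. On the slot from $\theta_j$ to $\theta_{j+1}$, the channel has a known rate $R(t)=R_j\in(0,\infty)$ and a known size limit $\bar p(t)=\bar\pi_j\in\{0,\dots,\pmax\}$. Packets obey $p_k\le\bar p(t_k)$, and the delay $r_k-t_k$ is an arbitrary number in $[0,p_k/R(t_k)]$. A packet sent at a breakpoint may be assigned to either adjacent slot, as is implicit in the capacity count of~\cite{TFC}. The values $R(t_k)$ and $\bar p(t_k)$ then refer to that slot.

A \emph{blackout} is a slot with $\bar\pi_j=0$. There are infinitely many, no two are adjacent, and $\bar\pi_0>0$. A \emph{window} is a maximal run of the other slots. We denote the current window by $[\tau_s,\tau_l]$ and the length of the blackout after it by $T_b$.

\subsection{Encoding and decoding}

Between updates, the state and the error $x_e=x-\hat x$ satisfy
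\[
\dot x=\bar Ax-BKx_e,\qquad \dot x_e=Ax_e .
\]
The coding scheme maintains a bound $\|x_e\|_\infty\le d_e$, with $d_e(t_0)>0$. From the $k$th update until the next one,
\begin{equation}\label{eq:de}
d_e(t)=2^{-p_k}\|e^{A(t-t_k)}\|_\infty\,d_e(t_k).
\end{equation}
Values at $t_k$ are always taken after update $k-1$ and before update $k$.

\subsection{Control objective}

Let $P\bar A+\bar A^TP=-Q$ with $P,Q$ positive definite, and put $V(x)=x^TPx$. The goal is to keep $V(x(t))\le V_d(t)=V_d(t_0)e^{-\beta(t-t_0)}$, where $\beta>0$. We assume throughout that $W=\lambda_m(Q)/\lambda_M(P)-a\beta>0$ for a fixed $a>1$.

\section{Performance- and channel-trigger functions}\label{sec:trig}

Here we reduce the closed loop to two scalars and prove the two estimates that we need. Fix design parameters $T>0$ and $\sigma,\sigma_1\in(0,1)$, and set
\begin{gather*}
w=\frac{\lambda_m(Q)}{\lambda_M(P)}-\beta,\qquad
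\mu=\|A\|_2+\frac\beta2,\qquad
\bar\mu=\|A\|_\infty+\frac\beta2,\qquad
c=\frac{W\sqrt{\lambda_m(P)}}{2\sqrt n\,\|PBK\|_2},\\
\kappa=\frac{w+\mu}{W(e^{(w+\mu)T}-1)},\qquad
q(\tau)=\frac{e^{(w+\mu)\tau}-1}{e^{(w+\mu)T}-1},\qquad
G(\tau)=\|e^{A\tau}\|_\infty e^{\beta\tau/2}.
\end{gather*}
From now on, the \emph{state} is the pair $h(t)=V(x(t))/V_d(t)$, $\eps(t)=d_e(t)/(c\sqrt{V_d(t)})$. The objective reads $h\le1$. By~\eqref{eq:de} and submultiplicativity of the norm,
\begin{equation}\label{eq:eps}
\eps(t+\tau)\le2^{-p}G(\tau)\eps(t)\le2^{-p}e^{\bar\mu\tau}\eps(t).
\end{equation}
Here $p=0$ if no update intervenes, and $p=p_k$ if $t=t_k$ and exactly the $k$th update intervenes.

\subsection{Performance-trigger function}

The predictor of $h$, denoted $\bar h_{\rm pf}$ in~\cite{TFC}, is
\[
H(\tau,h,\eps)=e^{-w\tau}\big(h+q(\tau)\eps/\kappa\big).
\]

\begin{lemma}[Prediction of performance]\label{lem:pred}
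Write $H(\tau)=H(\tau,h(t),\eps(t))$, and suppose $h(t)\le1$ and $H(\bar\tau)\le1$. Then $h(t+\tau)\le H(\tau)\le1$ for $\tau\in[0,\bar\tau]$, up to and including the next update time.
\end{lemma}

\begin{proof}
The quantity $e^{w\tau}(H(\tau)-1)$ is a convex function of $e^{w\tau}$ and is nonpositive at $\tau=0$ and $\tau=\bar\tau$. Hence $H\le1$ on $[0,\bar\tau]$. Let $f=W\eps(t)e^{\mu\tau}$, so that $\dot H=-wH+f$. The bounds
\[
\dot V\le-(w+\beta)V+2\|PBK\|_2\sqrt{V/\lambda_m(P)}\,\|x_e\|_2,
\qquad \|x_e(t+\tau)\|_2\le e^{\|A\|_2\tau}\sqrt n\,d_e(t)
\]
give $\dot h\le-wh+f\sqrt h$. Since $\sqrt h-1\le(h-1)/2\le(h-H)/2$, we get $\dot h-\dot H\le(f/2-w)(h-H)$. The difference $h-H$ starts at zero, so it stays nonpositive.
\end{proof}

\subsection{Channel-trigger function}

Let $\rho(h)=1+\kappa(1-h)$, and define the compact set
\[
\Sc=\{(h,\eps):0\le h\le1,\ 0\le\eps\le\rho(h)\}.
\]
The predictor of $\eps/\rho(h)$, denoted $\bar h_{\rm ch}$ in~\cite{TFC}, is
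\[
Z(\tau,h,\eps,p)=\frac{2^{-p}G(\tau)\eps}{\rho(H(\tau,h,\eps))},
\]
with $Z=\infty$ if the denominator is not positive. Both $H$ and $Z$ are nondecreasing in $h$ and $\eps$.

The function $H(\tau,1,1)$ starts at $1$ with slope $W-w<0$ and tends to infinity. Let $\Gamma>0$ be the time of its first return to $1$. For $p\ge1$, let $T^*(p)\in(0,T)$ be the first positive root of $G(\tau)=2^p(1-q(\tau))$. Set
\[
T_M(p)=\sigma\min\{\Gamma,T,T^*(p)\},
\]
which is nondecreasing in $p$.

\begin{lemma}[States in $\Sc$ pass both tests]\label{lem:safe}
Let $(h,\eps)\in\Sc$ and $p\ge1$. Then $H(\tau,h,\eps)<1$ for $\tau\in(0,T_M(p)]$, and $Z(\tau,h,\eps,p)<1$ for $\tau\in[0,T_M(p)]$.
\end{lemma}

\begin{proof}
Here $q=q(\tau)<1$. For $\tau>0$,
\[
H(\tau,h,\eps)\le H(\tau,h,\rho(h))=H(\tau,1,1)-e^{-w\tau}(1-q)(1-h)<1 .
\]
Next, $H\le h+q\eps/\kappa$ gives $\rho(H)\ge\rho(h)-q\eps\ge(1-q)\rho(h)$. Hence $Z\le2^{-p}G(\tau)/(1-q)<1$.
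\end{proof}

\section{Data capacity and budgets}\label{sec:cap}

This section isolates the properties of the channel that the induction uses. We assume the rate condition of~\cite[Theorem~5.6]{TFC},
\begin{equation}\label{eq:rate}
R(t)\ge(p+2)/T_M(p)\qquad\text{for all $t$ and all }p\in\{1,\dots,\pmax\}.
\end{equation}

\subsection{Budgets}

A \emph{budget} for a window specifies when the encoder may transmit, which sizes it may use, and how many bits it can still count on. It has three parts.
\begin{itemize}
\item A set $\Oc\subset[\tau_s,\tau_l)$ that contains $\tau_s$ and consists of finitely many disjoint closed intervals, called \emph{blocks}. A block may be a single point. The \emph{gap} after a block ending at $e$ has length at least $1/R(e)$.
\item For $t\in\Oc$, a nonempty set of sizes $\Pc(t)\subset\{1,\dots,\bar p(t)\}$. Its maximum $\psi(t)$ is a left-continuous step function on each block. We put $\psi=0$ outside $\Oc$.
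\item A nonincreasing left-continuous step function $D$ that jumps only at points of $\Oc$, with $D(\tau_l)=0$.
\end{itemize}
Let $t^*$ be the first point of $\Oc\cup\{\tau_l\}$ at or after $t$. For all $t\in\Oc$ and $p\in\Pc(t)$, we require that $t+p/R(t)\le\tau_l$ and that $v=(t+p/R(t))^*$ satisfies
\begin{equation}\label{eq:budget}
v\le t+T_M(p),\qquad D(v)\ge D(t)-np .
\end{equation}
These are the two inequalities mentioned in (C2). The gaps are the artificial blackouts of~\cite{TFC}.

\subsection{Budgets from the original allocation}

In~\cite{TFC}, slot $j$ of the window is allotted $n\phi_j$ bits as follows. If $\bar\pi_j/R_j<\theta_{j+2}-\theta_{j+1}$ for every slot $j$ of the window, then $\phi$ is obtained by rounding down a nonnegative maximizer of $\sum_j\phi_j$ subject to
\begin{equation}\label{eq:lp}
\sum_{l=i}^j\frac{\phi_l}{R_l}\le\theta_{j+1}-\theta_i+\frac{\bar\pi_j}{R_j},\qquad
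\sum_{l\ge i}\frac{\phi_l}{R_l}\le\tau_l-\theta_i\qquad(i\le j).
\end{equation}
Otherwise $\phi_j=\lfloor R_j(\theta_{j+1}-\theta_j)\rfloor$. The allocation is recomputed at each breakpoint for the rest of the window. On slot $j$, with $\Phi(t)=[\lfloor\phi_j-R_j(t-\theta_j)\rfloor]_+$, the original packet bound and capacity estimate are
\[
\hat\psi(t)=\min\{\bar\pi_j,\Phi(t)\},\qquad \hat D(t)=n\Phi(t)+n\sum_{i>j}\phi_i .
\]

\begin{proposition}[Existence of budgets]\label{prop:budget}
Assume~\eqref{eq:rate}.
\begin{enumerate}
\item If the allocation is always $\phi_j=\lfloor R_j(\theta_{j+1}-\theta_j)\rfloor\ge1$, then $\Pc=\{1,\dots,\hat\psi\}$ and $D=\hat D$, taken on the slots $[\theta_j,\theta_{j+1})$, form a budget.
\item For either allocation, if the first slot of the window has $\phi_j\ge1$, then there is a budget with $D(\tau_s)\ge\hat D(\tau_s)$.
\end{enumerate}
\end{proposition}

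\begin{proof}
(i) The blocks are $[\theta_j,\theta_j+(\phi_j-1)/R_j]$, and their gaps have lengths in $[1/R_j,2/R_j)$. The number $D(t)/n$ counts the points $\theta_j+i/R_j$, with $0\le i<\phi_j$, at or after $t$. All these points belong to $\Oc$. If $p\in\Pc(t)$, the interval $[t,t+p/R_j)$ stays in slot $j$ and contains at most $p$ of them. Thus $D(v)\ge D(t)-np$ and $v-t\le(p+2)/R_j\le T_M(p)$.

(ii) We lay out a schedule in which a packet of size $m$ in slot $j$ occupies time $m/R_j$. Serve the slots in order, starting slot $j$ at the earliest free time $y_j\ge\theta_j$. We claim that
\[
y_j<\theta_{j+1},\qquad y_j+\phi_j/R_j\le\min\{\theta_{j+1}+\bar\pi_j/R_j,\ \tau_l\}.
\]
For the second allocation this is clear, since $y_j=\theta_j$. For the first, $y_j=\theta_i+\sum_{l=i}^{j-1}\phi_l/R_l$ for some $i\le j$, so~\eqref{eq:lp} gives the second inequality. That inequality for slot $j-1$ gives the first one for slot $j$.

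Split each nonzero $\phi_j$ into packets of size one, followed by a last packet of size $\min\{\phi_j,\bar\pi_j\}$. By the claim, they all start in $[\theta_j,\theta_{j+1}]$ and end by $\tau_l$. Then, for as long as possible, insert a packet of size one right after an existing packet, without overlapping the next packet or passing $\tau_l$. This stops because $R$ is bounded on the window.

Let the resulting packets have starting times $\tau_s=s_1<\dots<s_N$ and sizes $m_i$, and put $s_{N+1}=\tau_l$. No further insertion is possible, so $s_{i+1}-s_i\le(m_i+1)/\inf R\le T_M(m_i)$. Take $\Oc=\{s_1,\dots,s_N\}$, $\Pc(s_i)=\{m_i\}$ and $D(t)=n\sum_{s_i\ge t}m_i$. Then~\eqref{eq:budget} holds with $v=s_{i+1}$.
\end{proof}

\section{Event-triggered stabilization}

We first treat blackouts, and then read off the case without them.

\subsection{Control in the presence of channel blackouts}

Fix a budget on each window. Let $\Tc(t)=T_M(\psi(t))$ on $\Oc$ and $\Tc(t)=\max\{2/R(t),\,t^*-t\}$ in the gaps. Define
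\begin{align*}
\eps_r&=\min\big\{\kappa(e^{wT_b}-1)/q(T_b),\ e^{-\bar\mu T_b}\big\},\\
\Lc_1(t)&=H(\Tc(t),h(t),\eps(t)),\\
\Lc_2(t)&=\max_{t^*-t\le\tau\le\Tc(t)}Z(\tau,h(t),\eps(t),\psi(t)),\\
\Lc_3(t)&=n\log_2\big(e^{\bar\mu(\tau_l-t)}\eps(t)/\eps_r\big)-\sigma_1D(t),
\end{align*}
and $\Lc=\max\{\Lc_1-1,\Lc_2-1,\Lc_3\}$. The trigger \emph{fires} at $t\in\Oc$ if $\Lc(t)\ge0$ or $\Lc(t^+)\ge0$, where the limit is computed without a further update. The rule is
\begin{equation}\label{eq:rule}
t_{k+1}=\min\{t\ge\rt_k:\text{the trigger fires at }t\},\qquad \rt_k=r_k^*,
\end{equation}
with $\min\emptyset=\infty$. The encoder may use any \emph{admissible} size, that is, any $p_k\in\Pc(t_k)$ with
\begin{equation}\label{eq:adm}
\max_{0\le\tau\le T_M(p_k)}Z(\tau,h(t_k),\eps(t_k),p_k)\le1 .
\end{equation}

The \emph{original rule} of~\cite{TFC} is~\eqref{eq:rule} with $\psi=\hat\psi$, $D=\hat D$, $\Oc=\{\hat\psi\ge1\}$, and $\Tc=2/R$ in the gaps. It replaces the maxima in $\Lc_2$ and~\eqref{eq:adm} by the values at the right endpoints. It allows every size from the least one that passes the test, $\underline{p_k}$, up to $\hat\psi(t_k)$. For the budget of Proposition~\ref{prop:budget}(i), the two rules differ only by (C1).

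\begin{theorem}[Event-triggered control with blackouts]\label{thm:main}
Assume~\eqref{eq:rate} and fix a budget on each window. Suppose that $h(t_0)\le1$ and $\Lc(t_0)\le0$, and that every window after the first satisfies
\begin{equation}\label{eq:cap}
n\log_2\big(e^{\bar\mu(\tau_l-\tau_s)}/\eps_r\big)\le\sigma_1D(\tau_s).
\end{equation}
Then, for all delays and all admissible choices of size, the following hold.
\begin{enumerate}
\item The rule~\eqref{eq:rule} is well defined and $\psi(t_k)$ is admissible for each $k\ge1$. In particular, $\underline{p_k}\le\psi(t_k)$.
\item Each window contains finitely many transmissions. If $R$ is bounded, there is $\delta>0$ such that $t_{k+1}-t_k\ge\delta$ and $\rt_{k+2}-\rt_k\ge\delta$ for all $k\ge1$. If the decoder also treats each packet as received no earlier than $t_k+\eta$, where $0<\eta\le1/\sup R$, then $\rt_{k+1}-\rt_k\ge\eta$.
\item $V(x(t))\le V_d(t_0)e^{-\beta(t-t_0)}$ for all $t\ge t_0$.
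\end{enumerate}
\end{theorem}

\begin{proof}
Call $t\in\Oc\cup\{\tau_l\}$ \emph{ready} if no packet is pending, $h\le1$ on $[t_0,t]$, $\Lc_3(t)\le0$ and, when $t\in\Oc$, also $\Lc_1(t),\Lc_2(t)\le1$. By Lemma~\ref{lem:safe}, the last condition holds whenever the state is in $\Sc$. The time $t_0$ is ready. From a ready time $t$, one of four moves leads to another.

\emph{Move 1: the trigger fires, so $t=t_k$.} The inequality $\Lc_2(t)\le1$ says that $\psi(t)$ is admissible. Let $p$ be the size chosen, and take $v$ as in~\eqref{eq:budget}. Then $\rt_k\le v$, so $\tau=\rt_k-t\le T_M(p)\le\Tc(t)$. Since $\Lc_1(t)\le1$, Lemma~\ref{lem:pred} keeps $h\le1$ until $\rt_k$. Together with~\eqref{eq:eps} and~\eqref{eq:adm}, it gives
\begin{equation}\label{eq:land}
\eps(t+\tau)\le2^{-p}G(\tau)\eps(t)\le\rho\big(H(\tau,h(t),\eps(t))\big)\le\rho(h(t+\tau)).
\end{equation}
So the updated state is in $\Sc$. By~\eqref{eq:eps} and~\eqref{eq:budget}, as long as there is no further update,
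\begin{equation}\label{eq:L3}
\Lc_3(s)\le\Lc_3(t)-np+\sigma_1np\le-(1-\sigma_1)n\qquad\text{for }s\in[\rt_k,v].
\end{equation}
Hence $\rt_k$ is ready.

\emph{Move 2: no firing, and $t$ lies in a block ending at $e>t$.} If the trigger does not fire at a point, it does not fire immediately to the right of that point. So there is a first $s\in(t,e]$ at which the trigger fires or the block ends. On $[t,s)$ we have $\Lc<0$. Lemma~\ref{lem:pred}, applied in steps of length $T_M(1)$, keeps $h\le1$ on $[t,s]$, and left-continuity gives $\Lc(s)\le0$. Hence $s$ is ready.

\emph{Move 3: no firing, and $(t,s)$ is a gap.} Here $\Lc(t^+)<0$ and $s-t\le\Tc(t^+)$. Lemma~\ref{lem:pred} keeps $h\le1$ on $[t,s]$, and $\Lc_2(t^+)<1$ gives~\eqref{eq:land} with $p=0$ and $\tau=s-t$. So the state at $s$ is in $\Sc$. Since $D(s)=D(t^+)$, \eqref{eq:eps} gives $\Lc_3(s)\le\Lc_3(t^+)<0$. Hence $s$ is ready.

\emph{Move 4: $t=\tau_l$.} Since $D(\tau_l)=0$, we have $\eps(t)\le\eps_r$. The first term in $\eps_r$ gives $H(T_b,h(t),\eps(t))\le1$, so $h\le1$ throughout the blackout. The second term gives $\eps(t+T_b)\le1$. The next window therefore starts in $\Sc$, with $\Lc_3\le0$ by~\eqref{eq:cap}. Hence its starting time is ready.

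It remains to separate the transmissions. Let $\bar R$ bound $R$ on the window, and consider a packet of size $p$ sent at $t_k$. The state $(h,\eps)$ at $t_k$ lies in the compact set
\[
\mathcal K_p=\{(h,\eps)\in[0,1]\times[0,\infty):Z(\tau,h,\eps,p)\le1\text{ for }0\le\tau\le T_M(p)\}.
\]
Suppose $t=t_{k+1}=t_k+s$ with $s<1/\bar R$. Then $t<v$, so by~\eqref{eq:L3} the firing at $t$ is not due to $\Lc_3$. Any gap starting at $t$ ends by $v$, so its length and $\Tc(t^+)$ lie in $[1/\bar R,T_M(p)]$.

To bound the state at $t$, write $s=s'+s''$ with $s'=\rt_k-t_k$. The state at $\rt_k$ is in $\Sc$ and $s''<T_M(1)$, so by Lemma~\ref{lem:safe} we may apply Lemma~\ref{lem:pred} after the update as well as before it. With~\eqref{eq:eps}, this bounds the state at $t$ componentwise by
\[
y=\Big(H\big(s'',H(s',h,\eps),2^{-p}G(s')\eps\big),\ 2^{-p}G(s)\eps\Big).
\]
By monotonicity, the trigger cannot fire at $t$ if
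\begin{equation}\label{eq:strict}
\begin{aligned}
H(\tau,y)&<1&&\text{for }1/\bar R\le\tau\le T_M(\pmax),\\
Z(\tau,y,p')&<1&&\text{for }0\le\tau\le T_M(p'),\ 1\le p'\le\pmax,\\
Z(\tau,y,0)&<1&&\text{for }1/\bar R\le\tau\le T_M(p).
\end{aligned}
\end{equation}
When $s=0$, we have $y=(h,2^{-p}\eps)\in\Sc$, and Lemma~\ref{lem:safe} gives the first two lines. The third is trivial if $\eps=0$. If $\eps>0$, it holds because $Z(\tau,y,0)$ has the same numerator as $Z(\tau,h,\eps,p)\le1$ and a strictly larger denominator. By continuity and compactness, there is $\delta\in(0,1/\bar R]$ such that~\eqref{eq:strict} holds for all $s<\delta$, all $p\le\pmax$ and all $(h,\eps)\in\mathcal K_p$. Therefore $t_{k+1}-t_k\ge\delta$.

Each window is thus crossed in finitely many moves, which proves (i), (iii) and the first claim of (ii). The constant $\delta$ depends on the window only through $\bar R$, so it is uniform when $R$ is bounded. In that case $\rt_{k+2}-\rt_k\ge t_{k+2}-t_{k+1}\ge\delta$ as well. Finally, holding a packet until $t_k+\eta$ produces another permitted delay, and then $\rt_{k+1}-\rt_k\ge\rt_{k+1}-t_{k+1}\ge\eta$.
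\end{proof}

\begin{remark}[Comparison with the original statement]
The hypotheses of~\cite[Theorem~5.6]{TFC} are~\eqref{eq:rate}, $\Lc(t_0)\le0$ and~\eqref{eq:cap}, written for the original rule. The condition $h(t_0)\le1$ is tacit there, and is necessary for (iii). For the budgets of Proposition~\ref{prop:budget}, the original capacity hypotheses imply ours. Our conditions $\Lc_1(t_0),\Lc_2(t_0)\le1$ refer to the budget in use and to (C1), and they hold for every initial state in $\Sc$. There are two restrictions that we do not prove necessary: the proviso on the first slot in Proposition~\ref{prop:budget}(ii), and the requirement that sizes strictly between $\underline{p_k}$ and $\psi(t_k)$ pass the test themselves.\hfill$\bullet$
\end{remark}

\subsection{Control in the absence of channel blackouts}

The same proof gives~\cite[Theorem~5.1]{TFC}, with correction (C1) only and with $h(t_0)\le1$. There $\bar p\in\{1,\dots,\pmax\}$ is a left-continuous step function, and $R$ is any function with $R(t)\ge p/T_M(p)$ for $1\le p\le\bar p(t)$. Take $\Oc=[t_0,\infty)$ and $\Pc=\{1,\dots,\bar p\}$, drop $\Lc_3$, and restrict~\eqref{eq:adm} to $\tau\le p_k/R(t_k)$. Only Moves~1 and~2 occur. Every update lands at some $(h,\eps)\in\Sc$, and a short time $s$ later the state is at most $(H(s,h,\eps),G(s)\eps)$. Lemma~\ref{lem:safe} and the compactness of $\Sc$ then give a uniform positive lower bound on $t_{k+1}-\rt_k$. This separates both transmissions and updates, with no bound on $R$ and no holding.

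\section{Counterexamples to the original statement}\label{sec:ex}

In this section we run the original rule on channels that satisfy all the hypotheses of~\cite[Theorem~5.6]{TFC}. Slots are closed on the right, as they are there. Take
\[
n=1,\quad A=B=P=\beta=1,\quad K=-2,\quad Q=2,\quad \sigma_1=0.8,\quad t_0=0 .
\]
Then $w=1$, $\mu=\bar\mu=3/2$, $W=2-a\in(0,1)$, $c=W/4$, $G(\tau)=e^{\mu\tau}$ and $\eps_r=e^{-\mu T_b}$. The letter $R$ denotes a constant large enough for~\eqref{eq:rate}. Unless stated otherwise, the windows after the first are identical single slots, fast enough for~\eqref{eq:cap}.

Write $\Lc_3=N-\sigma_1\hat D$. The term $N$ is constant between updates and drops by $p_k$ at each one. In the first three examples, $\hat x(0)=0$, $x(0)=d_e(0)$, and the quantizer is uniform and returns cell midpoints. Then $x_e=d_e$ and $\hat x\ge0$ at all times. Hence $h\ge c^2\eps^2$, with equality before the first update.

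\begin{example}[Gaps can merge, and (iii) fails]
Let $\eps(0)=1/4$ and take a constant rate $R>\mu/(\sigma_1\ln2)$. The first window starts with many slots of length $1/(2R)$, on which $\bar p$ alternates between $1$ and $2$. It ends with a slot long enough that $\Lc_3(0)\le0$. The other initial conditions follow from Lemma~\ref{lem:safe} and $G(2/R)<2$. Before the last short slot we have $\phi_j=\lfloor1/2\rfloor=0$, so nothing is sent. With enough short slots, $h(t)=c^2e^{3t}/16$ exceeds $1$.
\end{example}

\begin{example}[Capacity can be lost, and (ii) and (iii) fail]
Let $\bar p=m\ge2$ on a first window of two slots, with rates $4mR$ and $R$ and lengths $1/R$ and $1/(2R)$. Choose $\eps(0)$ so that $N=m/2$. Choose $T_b>m/R$ with $2^{m/2}\eps_r\le1$, so that the state stays in $\Sc$ on the window. The maximizer under~\eqref{eq:lp} is $(5m,1/4)$. Thus $\hat D\ge m=\hat\psi$ on the first slot, and both functions vanish on the second. It follows that $t_1=\theta_1$ and $\underline{p_1}=1$. Send $p_1=1$. If the delay is zero, then $t_2=t_1$. If the delay is positive, nothing more is sent until the blackout ends. At that time $\eps=2^{m/2-1}$, so $h>1$ for large $m$.
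\end{example}

\begin{example}[Both parts of (C3) are needed]
Let the first window be one slot of length $3/R$ with $\bar p=1$, so that Proposition~\ref{prop:budget}(i) applies. Take $N=3/2$ and $2^{3/2}\eps_r\le1$. The estimate $\hat D$ drops from $2$ to $1$ just after $1/R$, and to $0$ just after $2/R$. Hence $t_1=1/R$. A delay of $1/R$ gives $t_2=\rt_1=2/R$, and a zero delay then gives $\rt_2=\rt_1$.

Now let the $i$th window be one slot with rate $iR$, length $3/(iR)$ and $\bar p=1$, and let $e^{\mu T_b}=4$ and $\eps(0)=1$. The hypotheses hold for large $R$. Each blackout multiplies $\eps$ by $4$ and each packet halves it, while (iii) requires $\eps\le1/c$. So (iii) forces at least two transmissions in infinitely many windows, whose lengths tend to zero.
\end{example}

\begin{example}[The endpoint test is insufficient, and (i) fails]
Let $\gamma=\sigma\ln2/\mu$, $h(0)=1$, $\hat x(0)=x(0)$ and $\eps(0)=20\kappa\gamma$. We choose $T$ large, then $\sigma$ small, then $W$ small. As $T\to\infty$, we have $T^*(p)\to p\ln2/\mu$. For $y\le20$ and $\tau=O(\sigma)$, we have $H(\tau,1,y\kappa\gamma)=1-\tau+O(\sigma^2)$, independently of $W$. As $W\to0$, both $\Gamma$ and $\kappa$ tend to infinity. So for $p\le3$ we can arrange that $H(T_M(p),1,y\kappa\gamma)<1$ and that
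\[
Z(T_M(p),1,y\kappa\gamma,p)\quad\text{is arbitrarily close to}\quad y/(p2^p).
\]
Let $T_b=1$ and $\bar p=3$ on a first window of two slots, with rates $R$ and $2R$ and lengths $4/R$ and $1$. Then $\phi_0=4$, so $\hat\psi$ equals $3$, $2$ and $1$ on the first three intervals of length $1/R$. Finally take $R$ large. On $[0,3/R]$, we then have $\Lc_3<0$, and the state moves arbitrarily little except at updates. Since $20/24<1<20/8$, we get $t_1=1/R$ and $p_1=3$. After a delay of $2/R$, the value of $y$ is close to $5/2$ and $\Lc_2$ is close to $5/4$. Hence $t_2=3/R$, and the size $\hat\psi(t_2)=1$ fails the test.
\end{example}

\section{Conclusions}

We have shown that the stabilization theorem of~\cite{TFC} fails as stated, and that it holds after corrections (C1)--(C3). The proof uses two scalar estimates and one induction, and it depends on the bit allocation only through the budget. We leave open the case of windows whose capacity can be attained only by staying silent at their start.

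\end{document}
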